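# Orders of Convergence of the Smooth Proximal Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Ferris obtain differentiable augmented Lagrangian subproblems for complementarity problems from the Bregman function $\frac1q\sum_i|y_i|^q$, $1<q<2$. We determine the possible orders of convergence of their primal-dual method, assuming exact subproblem solutions, a quadratic primal proximal term, and penalty parameters bounded above and away from zero. The problem is monotone, and is either affine and solvable, or $C^3$ with a solution that is isolated for its linearization. For the value $q=3/2$ that they implemented, each run either converges linearly or has Bregman distance to its limit of exact order $k^{-3}$. In the second case the error lies between multiples of $k^{-2}$ and $k^{-3/2}$. This case occurs for some starting point precisely when no solution is strictly complementary. Every order between $3/2$ and $2$ is attained. On a convex quadratic program in two variables, with curvature $m$ and constant penalty $c$, the order is the median of $3/2$, $mc+1/4$ and $2$ for an open set of starting points. The loss of order comes from an oscillation created by the primal proximal term, and averaging the iterates removes it.

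## 1 Introduction

We study the speed of a multiplier method for the nonlinear complementarity problem. Given bounds $l\in[-\infty,\infty)^n$ and $u\in(-\infty,\infty]^n$ with $l<u$, and a monotone map $F:\Re^n\to\Re^n$, the problem asks for a point $x$ with

$$\operatorname{mid}(l,\,x-F(x),\,u)=x. \tag{1}$$

Here mid is the componentwise median. A solution is *strictly complementary* if $F_i(x)\ne0$ whenever $x_i\in\{l_i,u_i\}$.

Eckstein and Ferris [8] proposed the following *smooth proximal method of multipliers*:

$$F(x^{k+1})+y^{k+1}+c_k^{-1}D(x^{k+1}-x^k)=0, \tag{2}$$

$$(y^{k+1})^{\langle q-1\rangle}=\operatorname{mid}\Big((y^k)^{\langle q-1\rangle}+c_k(x^{k+1}-l),\ 0,\ (y^k)^{\langle q-1\rangle}+c_k(x^{k+1}-u)\Big). \tag{3}$$

The matrix $D$ is symmetric positive definite, $1<q<2$, and $y^{\langle p\rangle}$ has components $(\operatorname{sgn}y_i)|y_i|^p$. Their computations use $q=3/2$. The method is a Bregman proximal iteration for the function

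$$\hat h(x,y)=\tfrac12\langle x,Dx\rangle+\tfrac1q\sum_i|y_i|^q .$$

The infinite curvature of the second term at zero makes the subproblem differentiable when $F$ is. The first term makes the subproblem Jacobian positive definite and forces the primal iterates to converge. For these reasons [8] prefers (2)-(3) to the purely dual method, in which $D=0$. No rate of convergence is given there.

At a degenerate solution, the two terms of $\hat h$ vanish to different orders. We ask what their interaction does to the rate when $c_k$ stays bounded, which is the regime that separates a multiplier method from a penalty method. Say that $z^k\to z^*$ has *order* $\beta$ if

$$\liminf_{k\to\infty}\frac{-\log\|z^k-z^*\|}{\log k}=\beta, \tag{4}$$

so that linear convergence has order $\infty$. Which orders can (2)-(3) have?

We answer this question for all solvable monotone affine problems, and for monotone $C^3$ problems whose solution is isolated for the linearized problem. The set of possible orders is exactly

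$$\left[\frac{q}{2(2-q)},\ \frac1{2-q}\right]\cup\{\infty\},$$

which is $[3/2,2]\cup\{\infty\}$ for $q=3/2$. Order $\infty$ always means linear or finite convergence. For a finite order, the Bregman distance to the limit decays at one universal rate. The order itself is not universal: on a fixed problem it can vary continuously with the penalty parameter.

For $q=2$, the iteration is the proximal method of multipliers of Rockafellar [16]. It converges linearly on every solvable monotone affine problem, by results of Luque [13] and Robinson [15]. That a penalty flatter than a quadratic can make a multiplier method sublinear is classical; see [12] and [4, Chapter 5]. Tseng and Bertsekas [17] proved linear convergence of the exponential method of multipliers on linear programs.

The closest recent work is that of Azizian, Iutzeler, Malick and Mertikopoulos [3], who relate the rates of Bregman proximal methods to the growth of the Bregman distance at a solution. They assume a second-order sufficient condition. The operator underlying (2)-(3) does not satisfy it, since it has no curvature in the multipliers. Keith, Qin and Reyes Rivas [11] obtain sublinear rates for entropic proximal iterations on the obstacle problem. To our knowledge, these works contain neither a rate for arbitrary monotone affine problems nor an order that depends on the penalty parameter. The role of strict complementarity below parallels its role for interior point methods, as found by Monteiro and Wright [14].

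Section 2 reduces the iteration to a local model. Section 3 proves the alternative between linear and polynomial convergence, and decides when each occurs. It applies Hoffman's error bound [10] to averages of iterates, an idea used for linear programming in [1]; here two different averaging lengths are needed. Section 4 computes the order on a two-variable example by a discrete version of the classical adiabatic invariant of an oscillator [2].

## 2 A Local Model for the Primal-Dual Iteration

Throughout, $F$ is monotone, $0<\underline c\le c_k\le\bar c$, and one of the following assumptions holds.

**A1.** $F$ is affine and (1) has a solution.

**A2.** $F$ is $C^3$, and (1) has a solution $x^*$ that is an isolated solution of the problem obtained by replacing $F$ with $F(x^*)+\nabla F(x^*)(\cdot-x^*)$.

The isolation condition in A2 is the semistability of Bonnans [5]. It allows $\nabla F(x^*)$ to be singular and $x^*$ to be degenerate. We set $r=1/(q-1)>1$, so that

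$$\frac{r+1}{r-1}=\frac q{2-q},\qquad \frac r{r-1}=\frac1{2-q}.$$

Let $N_W$ be the normal cone map of the box $W=[l,u]$. The operator

$$T(x,y)=\big(F(x)+y,\ N_W^{-1}(y)-x\big)$$

is maximal monotone. Its *roots* form a convex set, and are the pairs $z=(x,-F(x))$ with $x$ solving (1). By [8, Section 3.3], (2)-(3) is equivalent to

$$\nabla\hat h(z^k)-\nabla\hat h(z^{k+1})\in c_kT(z^{k+1}),\qquad z^k=(x^k,y^k).$$

By [8, Theorem 4], the iterates exist from every starting point and converge to a root. They are unique because $\nabla \hat h$ is strictly monotone. We call such a sequence a *run*.

Write $D_{\hat h}(z,z')=\hat h(z)-\hat h(z')-\langle\nabla\hat h(z'),z-z'\rangle$. The three-point identity [6] reads

$$D_{\hat h}(z,z^k)-D_{\hat h}(z,z^{k+1})=D_{\hat h}(z^{k+1},z^k)+\big\langle\nabla\hat h(z^k)-\nabla\hat h(z^{k+1}),\,z^{k+1}-z\big\rangle. \tag{5}$$

Both terms on the right are nonnegative when $z$ is a root.

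Under A2 the root is unique. Otherwise the roots would contain a segment starting at $(x^*,-F(x^*))$. Differentiating $F(x)+y=0$ along it shows that its points would also be roots of the linearized problem.

### 2.1 Reduction near a Root

Fix a root $z^\circ=(x^\circ,y^\circ)$, and partition the indices into

$$I=\{i: y_i^\circ\ne0\},\qquad J=\{i: y_i^\circ=0,\ x_i^\circ\in\{l_i,u_i\}\},\qquad K=\{i: l_i<x_i^\circ<u_i\}.$$

After reflecting coordinates, we may assume that $x_i^\circ=l_i$ on $I\cup J$, so that $y^\circ_I<0$. Let $U$ be a small ball centered at $z^\circ$. If $z^k,z^{k+1}\in U$, then the third argument in (3) is negative for all $i$, and the first is positive for $i\in K$. Hence $y^{k+1}_K=0$ and $y^{k+1}_J\le0$.

Call a run *local* from index $k_0$ if

- $z^k\in U$, $y^k_K=0$ and $y_J^k\le0$ for all $k\ge k_0$, and
- its limit $z^*=(x^*,y^*)$ lies in $U$ and has the same index sets as $z^\circ$.

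Every run is eventually local if we take $z^\circ=z^*$. We make that choice everywhere except in Proposition 1, Proposition 5 and the second half of the proof of Theorem 2.

For a local run, put

$$\xi=(x-x^*,\ y_I-y_I^*),\qquad \lambda=-y_J\ge0,\qquad w=\lambda^{\langle1/r\rangle},$$

$$g(\xi)=\big(D(x-x^*),\ y_I^{\langle q-1\rangle}-(y_I^*)^{\langle q-1\rangle}\big).$$

Let $M=\nabla F(x^*)$, and let $P_I$ and $P_J$ select the indicated coordinates. Define

$$B=\begin{bmatrix}M&P_I^\top\\-P_I&0\end{bmatrix},\qquad G=\begin{bmatrix}P_J&0\end{bmatrix},\qquad e=\big(F(x)-F(x^*)-M(x-x^*),\ 0\big).$$

Then (2)-(3) becomes

$$g(\xi^k)-g(\xi^{k+1})=c_k\big(B\xi^{k+1}-G^\top\lambda^{k+1}+e^{k+1}\big), \tag{6}$$

$$w^k-w^{k+1}=c_k\big(G\xi^{k+1}-\nu^{k+1}\big),\qquad \nu^{k+1}\ge0,\quad\langle\nu^{k+1},\lambda^{k+1}\rangle=0. \tag{7}$$

Equivalently, $w^{k+1}=\max(w^k-c_kG\xi^{k+1},0)$. The map $g$ is smooth on $U$, with symmetric positive definite Jacobian. We denote its Jacobian at $z^\circ$ by $H$.

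The symmetric part $B_s$ of $B$ is positive semidefinite. Consequently $\ker B=\ker B^\top$, and

$$\|B_s\xi\|^2\lesssim\langle B\xi,\xi\rangle\lesssim\|B\xi\|^2 .$$

Here $\lesssim$ means inequality up to a constant factor, and $\asymp$ means that this holds in both directions. In estimates for one step or one block of steps, the constants depend only on the problem, $q$, $D$, $\underline c$, $\bar c$ and $z^\circ$. In comparisons with powers of $k$, they may also depend on the run.

We measure progress by

$$E_k=D_{\hat h}(z^*,z^k),\qquad s_k=E_k^{1/(r+1)}.$$

Both are nonincreasing, and we may assume that $s_k\le1$. A coordinate $i\in J$ contributes $w_i^{r+1}/(r+1)$ to $E_k$. Therefore

$$E_k\asymp\|\xi^k\|^2+\|w^k\|^{r+1},\qquad \|\xi^k\|\lesssim s_k^{(r+1)/2},\qquad\|w^k\|\lesssim s_k,\qquad\|\lambda^k\|\lesssim s_k^r. \tag{8}$$

The remainder $e$ satisfies

$$\|e\|\lesssim\|\xi\|^2,\qquad|\langle e,\xi\rangle|\le\tfrac12\langle B\xi,\xi\rangle+O(\|\xi\|^4). \tag{9}$$

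Under A1, $e=0$. Under A2, let $v=x-x^*$. For $|t|\le 2$, Taylor's theorem gives

$$\langle F(x^*+tv)-F(x^*),\,tv\rangle=t^2\langle B\xi,\xi\rangle+t^3R+O(\|v\|^4),$$

where $\langle e,\xi\rangle=R+O(\|v\|^4)$. The left side is nonnegative at $t=\pm2$, which yields (9).

**Proposition 1** *Along a local run,*

$$\|\xi^{k+1}-\xi^k\|^2\lesssim E_k-E_{k+1}, \tag{10}$$

$$\|B_s\xi^{k+1}\|^2\lesssim E_k-E_{k+1}+E_{k+1}^2, \tag{11}$$

$$E_k-E_{k+1}\lesssim\|B\xi^{k+1}\|^2+\|\lambda^{k+1}\|^2+\big(\|w^k\|+\|w^{k+1}\|\big)^{r-1}E_{k+1}+E_{k+1}^2. \tag{12}$$

*Proof.* Substituting (6)-(7) into (5), the terms containing $G$ cancel, and

$$E_k-E_{k+1}=D_{\hat h}(z^{k+1},z^k)+c_k\langle B\xi^{k+1}+e^{k+1},\xi^{k+1}\rangle .$$

Both terms are nonnegative. The first gives (10), because $\hat h$ is strongly convex in $\xi$ on $U$. The second gives (11), by (9).

By (9), the second term is also at most a multiple of $\|B\xi^{k+1}\|^2+E_{k+1}^2$. The first is at most

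$$\langle g(\xi^{k+1})-g(\xi^k),\,\xi^{k+1}-\xi^k\rangle+\langle w^{k+1}-w^k,\,\lambda^{k+1}-\lambda^k\rangle .$$

Here the first inner product is at most a multiple of $\|g(\xi^{k+1})-g(\xi^k)\|^2$, which we bound by (6). The second is at most a multiple of $(\|w^k\|+\|w^{k+1}\|)^{r-1}\|w^{k+1}-w^k\|^2$, and (7) gives $\|w^{k+1}-w^k\|\lesssim\|\xi^{k+1}\|$. This proves (12). $\square$

### 2.2 The Cone of Linearized Solutions

Near the origin, the roots of the linearized problem are the pairs $(\xi,\lambda)$ with $B\xi=G^\top\lambda$, $G\xi\ge0$, $\lambda\ge0$ and $\langle\lambda,G\xi\rangle=0$. Given the first equation, the last says that $\langle B\xi,\xi\rangle=0$. As in [7, Section 3.1], these pairs therefore form the polyhedral cone

$$S=\{(\xi,\lambda): B\xi=G^\top\lambda,\ \ B_s\xi=0,\ \ G\xi\ge0,\ \ \lambda\ge0\}. \tag{13}$$

Under A2, $S=\{0\}$. Under A1, $S$ may be large. The next result restricts the directions from which a run can approach its limit.

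**Proposition 2** *For every $(\hat\xi,\hat\lambda)\in S$ and every $k\ge k_0$,*

$$\langle\hat\xi,g(\xi^k)\rangle+\langle\hat\lambda,w^k\rangle+\sum_{j\ge k}c_j\Big(\langle G\hat\xi,\lambda^{j+1}\rangle+\langle\hat\lambda,\nu^{j+1}\rangle\Big)=0. \tag{14}$$

*All terms except possibly the first are nonnegative.*

*Proof.* There is nothing to prove under A2, so assume that $e=0$. From (13), $B^\top\hat\xi=-B\hat\xi=-G^\top\hat\lambda$. Pair (6) with $\hat\xi$ and (7) with $\hat\lambda$, both at index $j$, and add. The right side becomes

$$-c_j\big(\langle G\hat\xi,\lambda^{j+1}\rangle+\langle\hat\lambda,\nu^{j+1}\rangle\big).$$

Now sum over $j\ge k$, using $g(\xi^j)\to0$ and $w^j\to0$. $\square$

## 3 Rates of Convergence

### 3.1 An Upper Bound by Averaging

A single step may dissipate very little of $E_k$, so we work with blocks of steps. For a block $k<j\le k+N$, a bar denotes the mean with weights proportional to $c_{j-1}$. These weights are all comparable to $1/N$.

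**Proposition 3** *Let $k\ge k_0$ and $s_k\le s\le1$, and set*

$$\delta=\frac sN+\Big(\frac{E_k-E_{k+N}}N\Big)^{1/2}+s^{r+1}. \tag{15}$$

*Then $\|\bar\xi\|\lesssim\delta$ and $\|\bar w\|\lesssim\delta^{1/r}$.*

*Proof.* Sum (6) and (7) over the block, and use (8), (9) and (11). This gives

$$\|B\bar\xi-G^\top\bar\lambda\|\lesssim\delta,\qquad\|B_s\bar\xi\|\lesssim\delta,\qquad\|\min(G\bar\xi,0)\|\lesssim\delta,\qquad\bar\lambda\ge0 .$$

Hoffman's bound [10] states that the distance to the solution set of a consistent linear system is at most a constant times the violation of the system. So there is a point $(\hat\xi,\hat\lambda)\in S$ within $O(\delta)$ of $(\bar\xi,\bar\lambda)$. Averaging (14) over the block, we obtain

$$\langle\hat\xi,\bar g\rangle+\langle\hat\lambda,\bar w\rangle\le0,\qquad\text{where}\qquad \bar g=H\bar\xi+O(s^{r+1})=H\hat\xi+O(\delta).$$

Since $\langle\hat\lambda,\bar w\rangle\ge0$ and $H$ is positive definite, $\|\hat\xi\|\lesssim\delta$. Hence $\|\bar\xi\|+\|\bar g\|\lesssim\delta$.

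By Jensen's inequality, $\bar\lambda_i\ge\bar w_i^{\,r}$. Therefore

$$\|\bar w\|^{r+1}\lesssim\langle\bar\lambda,\bar w\rangle\le\langle\hat\lambda,\bar w\rangle+O(\delta\|\bar w\|)\lesssim\delta^2+\delta\|\bar w\| .$$

If $\|\bar w\|\ge\delta$, this gives $\|\bar w\|^r\lesssim\delta$. Otherwise the claim follows from $\delta\le3$. $\square$

Because $w\ge0$, a small mean forces $w$ to be small at most indices. The same is not true of $\xi$, which can oscillate. We control $\xi$ on shorter blocks, over which it barely moves.

**Proposition 4** *There is a constant $L$ such that, for all large $k$ with $E_k>0$, one has $E_{k+N}\le E_k/2$ for some $N\le Ls_k^{1-r}$. Consequently $E_k\lesssim k^{-(r+1)/(r-1)}$.*

*Proof.* Let $s=s_k$ and $\ell\ge1$, and put

$$N_1=\lceil\ell s^{(1-r)/2}\rceil,\qquad N_2=\lceil\ell^3s^{(1-r)/2}\rceil,\qquad N=N_1N_2,\qquad\epsilon=\ell^{-2}+s .$$

Then $\ell^4s^{1-r}\le N\le4\ell^4s^{1-r}$. The constants below do not depend on $\ell$.

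On the whole block $k<j\le k+N$, (15) gives $\delta\lesssim s^r\epsilon$. Since $w^j\ge0$ and $\|w^j\|\lesssim s$, the mean of $\|w^j\|^{r+1}$ is at most a multiple of

$$s^r\|\bar w\|\lesssim s^{r+1}\epsilon^{1/r}.$$

Next, split the block into $N_2$ pieces of length $N_1$. Let $\Delta_i$ be the decrease of $E$ across piece $i$, so that $\sum_i\Delta_i\le s^{r+1}$. By (10) and the Cauchy-Schwarz inequality, each $\xi^j$ in piece $i$ is within $O(\sqrt{N_1\Delta_i})$ of the mean of that piece. Applying Proposition 3 to the piece, we get

$$\|\xi^j\|^2\lesssim\frac{s^2}{N_1^2}+N_1\Delta_i+s^{2r+2}.$$

Now $s^2/N_1^2\le\ell^{-2}s^{r+1}$ and $N_1/N_2\le2\ell^{-2}$. So the mean of $\|\xi^j\|^2$ over the whole block is $O(s^{r+1}\epsilon)$.

The value $E_{k+N}$ is at most the mean of $E_j$ over the block. By (8),

$$E_{k+N}\lesssim(\epsilon+\epsilon^{1/r})E_k .$$

The first assertion follows by fixing a large $\ell$ and then taking $k$ large.

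Finally, let $k_i$ be the first index with $E_{k_i}\le2^{-i}$. Then $k_{i+1}-k_i\lesssim2^{i(r-1)/(r+1)}$ for large $i$. Summing this geometric bound proves the second assertion. $\square$

### 3.2 The Linear and Polynomial Regimes

We now show that a run cannot be faster than the bound of Proposition 4 without being linear. The quantity that decides the matter is $\eta^k=B\xi^k$. Write $\|\eta\|_*^2=\langle\eta,H^{-1}\eta\rangle$.

**Proposition 5** *If $U$ is small enough, there is a $\theta\in(0,1)$ such that, along every local run,*

$$\|\eta^{k+1}\|_*\le\theta\|\eta^k\|_*+O\big(\|\lambda^{k+1}\|+E_{k+1}\big). \tag{16}$$

*For every sufficiently large $\Gamma$, there is an $\bar s>0$ with the following property. Call an index $k\ge k_0$* slow *if*

$$0<s_k\le\bar s\qquad\text{and}\qquad\|\eta^k\|_*\le\Gamma s_k^r .$$

*If some index is slow, then all later indices are slow, and $s_k\gtrsim k^{-1/(r-1)}$. If no index is slow, then $s_k\to0$ R-linearly or finitely.*

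*Proof.* Write $g(\xi^{k+1})-g(\xi^k)=H_k(\xi^{k+1}-\xi^k)$. By shrinking $U$, we can make $H_k$ as close to $H$ as we wish. Multiplying (6) by $BH_k^{-1}$ gives

$$\eta^{k+1}+c_kBH_k^{-1}\eta^{k+1}=\eta^k+O\big(\|\lambda^{k+1}\|+E_{k+1}\big).$$

For $\eta\in\operatorname{im}B$ and $\zeta=H^{-1}\eta$,

$$\|\eta+c_kB\zeta\|_*^2=\|\eta\|_*^2+2c_k\langle B\zeta,\zeta\rangle+c_k^2\|B\zeta\|_*^2\ge\|\eta\|_*^2+\underline c^2\|B\zeta\|_*^2 .$$

If $B\zeta=0$, then $\zeta\in\ker B^\top$, so $\langle\eta,\zeta\rangle=0$ and $\eta=0$. Thus $\|B\zeta\|_*\gtrsim\|\eta\|_*$ on $\operatorname{im}B$. The map $\eta\mapsto\eta+c_kBH^{-1}\eta$ therefore expands on this subspace by a uniform factor greater than one. The same holds with $H_k$ in place of $H$ when $U$ is small, which proves (16).

By (8), the last term of (16) is at most $\kappa s_{k+1}^r$ for some constant $\kappa$. Take $\Gamma\ge4\kappa/(1-\theta)$. If $k$ is slow, then

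$$\|\eta^{k+1}\|_*\le\frac{1+3\theta}4\,\Gamma s_k^r .$$

So (12) gives $E_k-E_{k+1}=O(s_k^{2r})$, with a constant depending on $\Gamma$. Equivalently,

$$s_{k+1}\ge s_k\big(1-O(s_k^{r-1})\big).$$

For small $\bar s$, it follows that $k+1$ is slow and that $s_{k+1}^{1-r}\le s_k^{1-r}+O(1)$. Induction gives the lower bound.

Suppose instead that no index is slow and that no $s_k$ is zero. For large $k$ we then have $\kappa s_{k+1}^r\le\frac{1-\theta}4\|\eta^{k+1}\|_*$, and hence

$$\|\eta^{k+1}\|_*\le\frac{4\theta}{3+\theta}\|\eta^k\|_* .$$

The factor is less than one, and $s_k^r\le\|\eta^k\|_*/\Gamma$. $\square$

Combining the two bounds gives our first main result.

**Theorem 1** *Suppose that $F$ is monotone, that A1 or A2 holds, and that $0<\underline c\le c_k\le\bar c$. Let $z^*=(x^*,y^*)$ be the limit of a run of (2)-(3). Exactly one of the following holds.*

*(i) $z^k\to z^*$ R-linearly or finitely.*

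*(ii) $D_{\hat h}(z^*,z^k)\asymp k^{-q/(2-q)}$.*

*In case (ii),*

$$k^{-1/(2-q)}\ \lesssim\ \|z^k-z^*\|\ \lesssim\ k^{-q/(2(2-q))}.$$

*Moreover, $\|F(x^k)+y^k\|$ and $\|\bar z^k-z^*\|$ are both $O(k^{-1/(2-q)})$, where $\bar z^k$ is the mean of $z^{k+1},\dots,z^{2k}$ with weights proportional to $c_k,\dots,c_{2k-1}$. If the principal submatrix of $\nabla F(x^*)$ indexed by $\{i:F_i(x^*)=0\}$ is nonsingular, then in case (ii) $\|z^k-z^*\|\asymp k^{-1/(2-q)}$.*

*Proof.* By (8),

$$E_k^{1/q}\lesssim\|z^k-z^*\|\lesssim E_k^{1/2}.$$

If no index is slow, Proposition 5 gives (i). Otherwise Propositions 4 and 5 give (ii), and the displayed bounds follow.

In case (ii), both $\eta^k$ and $\lambda^k$ are $O(s_k^r)=O(k^{-r/(r-1)})$. The vector $F(x^k)+y^k$ is the first block of $\eta^k-G^\top\lambda^k+e^k$, so it obeys the same bound. Proposition 3 with $N=k$ and $s=s_k$ gives $\|\bar\xi\|\lesssim k^{-r/(r-1)}$, which proves the claim about $\bar z^k$.

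Finally, the submatrix condition says that $B$ is nonsingular. In that case $\|\xi^k\|\lesssim\|\eta^k\|\lesssim s_k^r$. $\square$

### 3.3 Strictly Complementary Solutions

The local model depends on the limit of the run. Nevertheless, whether case (ii) can occur is a property of the problem alone.

**Theorem 2** *Make the assumptions of Theorem 1. If (1) has a strictly complementary solution, then every run converges R-linearly or finitely, whether or not its own limit is strictly complementary. If (1) has no such solution, then case (ii) occurs for a nonempty open set of starting points.*

*Proof.* Suppose that a strictly complementary solution exists. Then $S$ contains a point with $\hat\lambda+G\hat\xi>0$. Under A1, move slightly from $z^*$ toward the corresponding root. Under A2, the set $J$ is empty and the condition is vacuous.

By (14) and (8), each $i\in J$ satisfies one of the following for all $k\ge k_0$:

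$$w_i^k\lesssim s_k^{(r+1)/2}\quad(\text{if }\hat\lambda_i>0),\qquad\qquad\sum_{j>k}\lambda_i^j\lesssim s_k^{(r+1)/2}\quad(\text{if }(G\hat\xi)_i>0).$$

Assume that some index is slow. Let $k\to\infty$, put $s=s_k$, and take $N\le Ls^{1-r}$ as in Proposition 4. All sums below run over $k\le j\le k+N$. The two estimates above give

$$\sum\|\lambda^j\|\lesssim s^r+s^{(r+1)/2}+Ns^{r(r+1)/2}=o(s).$$

Summing (16), we find that $\sum\|\eta^j\|=o(s)$ as well. Each $\lambda^j$ and $\eta^j$ is $O(s^r)$, so

$$\sum\big(\|\lambda^j\|^2+\|\eta^j\|^2\big)=o(s^{r+1}).$$

By Hölder's inequality,

$$\sum\|w^j\|^{r-1}\lesssim N^{1/r}\Big(\sum\|\lambda^j\|\Big)^{(r-1)/r}=o(1).$$

Also $\sum E_j^2\lesssim s^{r+3}$. Summing (12) now yields $E_k-E_{k+N}=o(E_k)$, contrary to Proposition 4. So no index is slow, and case (i) holds.

Now suppose that no solution is strictly complementary. Choose a root $z^\circ$ for which $|J|$ is smallest; then $J\neq\emptyset$. By minimality, all roots near $z^\circ$ have the same index sets.

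Start near $z^\circ$, with $y^0_K=0$ and $y_J^0<0$. By (5), the run and its limit remain as close to $z^\circ$ as we wish. So the run is local from index $0$, and $0<s_0\le\bar s$. Because $z^*$ and $z^\circ$ are roots with the same index sets,

$$\eta^0=B\big(x^0-x^\circ,\ y_I^0-y_I^\circ\big).$$

Index $0$ is therefore slow whenever

$$\big\|B\big(x^0-x^\circ,\ y_I^0-y_I^\circ\big)\big\|_*<\Gamma\Big(\frac1{r+1}\sum_{i\in J}|y_i^0|^q\Big)^{r/(r+1)} .$$

This is an open condition, and it holds when $x^0=x^\circ$ and $y_I^0=y_I^\circ$. A small change in $y_K^0$ does not alter $z^1$, so we obtain an open set of starting points in $\Re^{2n}$. $\square$

In particular, the method converges at least linearly on the primal-dual complementarity formulation of every solvable linear program, since that formulation has a strictly complementary solution [9]. No uniqueness of primal or dual solutions is needed.

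## 4 Exact Orders on a Two-Variable Problem

It remains to decide whether the gap between the two error bounds of Theorem 1 is real. Take $n=2$, $l=0$, $u=\infty$, $c_k\equiv c$, and $D$ equal to the identity. For $m>0$, let

$$F(x)=\frac m2\,(x_1+x_2)\begin{pmatrix}1\\1\end{pmatrix}. \tag{17}$$

The problem is that of minimizing $\frac m4(x_1+x_2)^2$ over $x\ge0$. Its only root is $z^*=0$, and $J=\{1,2\}$.

Write $x=(\sigma+p,\ \sigma-p)$ and $w=(a+d,\ a-d)$, and define

$$\Psi(a,d)=\frac{(a+d)^{r+1}+(a-d)^{r+1}-2a^{r+1}}{2(r+1)},\qquad V=\tfrac12p^2+\Psi(a,d).$$

By homogeneity, $\Psi\asymp a^{r-1}d^2$ for $|d|\le a$. Also

$$E=\sigma^2+2V+\frac2{r+1}a^{r+1}.$$

With a superscript $+$ denoting the next iterate, the method reads

$$\begin{aligned}(1+mc)\,\sigma^+&=\sigma+\tfrac c2(\lambda_1^++\lambda_2^+),&\qquad p^+&=p+c\,\Psi_d(a^+,d^+),\\ a^+&=a-c\sigma^+,& d^+&=d-cp^+ .\end{aligned} \tag{18}$$

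The first line always holds. The second holds when both components of $w^+$ are positive.

The pair $(p,d)$ is an oscillator with energy $V$, whose stiffness decreases with $a$. The implicit step damps it, and the proof below shows that the damping and the loss of stiffness both act at rates proportional to $1/k$. Their competition determines the order.

**Theorem 3** *For every $m>0$, $c>0$ and $1<q<2$, there is a nonempty open set of starting points from which both $\{x^k\}$ and $\{z^k\}$ converge on problem (17) with order*

$$\operatorname{mid}\left(\frac q{2(2-q)},\ \ \frac{mc}{2(2-q)}+\frac14,\ \ \frac1{2-q}\right).$$

*If $mc<\frac{3q}2-1$, then for each of these starting points there is an $\epsilon>0$ such that*

$$\min(x_1^k,x_2^k)\le-\epsilon\,k^{-q/(2(2-q))}\qquad\text{for infinitely many }k.$$

*Proof.* Put

$$\chi=\frac V{a^{r+1}},\qquad\rho=\frac{m\sigma}{a^r}-1,\qquad\gamma=rmc+\frac{r-1}2,$$

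with $\chi=\infty$ when $a=0$. Consider starting points with $y^0<0$ and $V_0>0$ for which $a_0$, $\chi_0$ and $|\rho_0|$ are sufficiently small. They form a nonempty open set. Since $\eta=m\sigma(1,1)$, index $0$ is slow for a suitable fixed $\Gamma$. Hence, by Propositions 4 and 5,

$$s_k\asymp k^{-1/(r-1)},\qquad|\sigma_k|\lesssim s_k^r,\qquad E_k\asymp V_k+a_k^{r+1}. \tag{19}$$

Moreover, $V_k>0$ for all $k$. Indeed, if $V_{k+1}=0$, then $p_{k+1}=d_{k+1}=0$, and $a_{k+1}>0$ by (19). Then (18) gives $V_k=0$.

*The estimate for one step.* Suppose that $a$ and $\chi$ are small. Then $a\asymp s$ and $\rho=O(1)$ by (19). Also $w^+-w=O(a^{(r+1)/2})$, so $w^+>0$ and all of (18) applies. Since $(d^+/a^+)^2=O(\chi+a^{r-1})$, the equation for $\sigma^+$ gives

$$\rho^+=\frac\rho{1+mc}+O\big(\chi+a^{(r-1)/2}\big). \tag{20}$$

For the rest of this step, little-$o$ refers to the limit $(a,\chi,\rho)\to0$. By (20),

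$$a^+-a=-\frac cm\,a^r\,(1+o(1)).$$

Let $\mu=ra^{r-1}$. At every point $(a',d')$ between the two iterates,

$$\Psi\sim\tfrac12\mu d'^2,\qquad\Psi_d\sim\mu d',\qquad\Psi_{dd}\sim\mu,\qquad\Psi_a\sim\frac{r-1}{2a}\,\mu d'^2 .$$

By (18), the vector $(p,\sqrt\mu\,d)$ changes by $O(\sqrt{\mu V})=o(\sqrt V)$ in one step.

Expand $V^+-V$ by Taylor's theorem, in $p$ and $d$ about the new iterate. The first-order terms in $p$ and $d$ cancel by (18). For suitable intermediate values $\tilde a$ and $\tilde d$, this leaves

$$\begin{aligned}V^+-V&=-\tfrac12(p^+-p)^2-\tfrac12\Psi_{dd}(a^+,\tilde d)\,(d^+-d)^2+\Psi_a(\tilde a,d)\,(a^+-a)\\&=-c^2\mu V-\frac{c(r-1)}{2m}\,a^{r-1}\mu d^2+o(\mu V).\end{aligned}$$

We also have

$$p^+d^+-pd=-c(p^+)^2+c\,d\,\Psi_d(a^+,d^+)=2c(\mu d^2-V)+o(V). \tag{21}$$

To cancel the term in $d^2$, define

$$\tilde V=V+\frac{r-1}{4m}\,a^{r-1}pd .$$

Since $|pd|\lesssim a^{(1-r)/2}V$, we have $\tilde V=V\big(1+O(a^{(r-1)/2})\big)$. The change in the coefficient $a^{r-1}$ contributes only $o(\mu V)$ to $\tilde V^+-\tilde V$. Hence

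$$\tilde V^+-\tilde V=-\frac cm\,a^{r-1}\,(\gamma+o(1))\,\tilde V,$$

or equivalently

$$\log\frac{\tilde V^+}{\tilde V}=(\gamma+o(1))\,\log\frac{a^+}a . \tag{22}$$

*The case $\chi_k\to0$.* Here $\rho_k\to0$ by (20), so $\sigma_k\asymp k^{-r/(r-1)}$. Summing (22) gives

$$V_k=k^{-\gamma/(r-1)+o(1)},\qquad\text{and}\qquad V_j\asymp V_k\ \text{ for }k\le j\le2k .$$

In particular, this case requires $\gamma\ge r+1$.

We claim that $\limsup p_k^2/V_k>0$. If not, the right side of (21) is eventually at least $cV$. Summing from $k$ to $2k$ then gives

$$kV_k\lesssim|p_kd_k|+|p_{2k}d_{2k}|\lesssim\sqrt k\,V_k,$$

which is impossible. Since $\|x\|^2=2\sigma^2+2p^2$, the order of $\{x^k\}$ is

$$\min\Big(\frac\gamma{2(r-1)},\ \frac r{r-1}\Big).$$

*The case $\chi_k\not\to0$.* We claim that $\limsup|p_k|/s_k^{(r+1)/2}>0$. Suppose not. Then $\|x^k\|=o(s_k^{(r+1)/2})$ by (19). During the $N=\lceil s_k^{(1-r)/2}\rceil$ steps after index $k$, the vector $w$ therefore changes by $o(s_k)$.

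If $|d_k|\ge\epsilon s_k$ for some fixed $\epsilon>0$ and a large $k$, then $\lambda_1-\lambda_2$ keeps its sign during those steps and has modulus at least $(\epsilon s_k)^r$. By (18), $p$ changes by at least $\frac c2\epsilon^rs_k^{(r+1)/2}$, contrary to our supposition. So $d_k=o(s_k)$. But then $V_k=o(E_k)$, and (19) gives $\chi_k\to0$. This contradiction proves the claim.

By Theorem 1, the order of $\{x^k\}$ in this case is $(r+1)/(2(r-1))$.

*Which case occurs.* If $\gamma<r+1$, the second case must occur. This inequality is equivalent to $mc<3q/2-1$. Since $\min(x_1,x_2)=\sigma-|p|$ and $\sigma_k=o(s_k^{(r+1)/2})$, the last assertion of the theorem follows. If $\gamma=r+1$, the two cases give the same order.

Suppose that $\gamma>r+1$. Choose $\epsilon_1$ so small that, whenever $a,\chi,|\rho|\le\epsilon_1$, we have $a^+<a$ and the factor $\gamma+o(1)$ in (22) exceeds $(\gamma+r+1)/2$. By (20) and (22), the conditions

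$$|\rho|\le\epsilon_1,\qquad a\le\epsilon_2,\qquad\tilde V\le\epsilon_2a^{r+1}$$

are preserved by the iteration when $\epsilon_2$ is small enough relative to $\epsilon_1$. Starting in this region, we get $\chi_k\lesssim a_k^{(\gamma-r-1)/2}\to0$. So the first case occurs.

Finally,

$$\frac\gamma{2(r-1)}=\frac{mc}{2(2-q)}+\frac14,$$

which gives the stated order for $\{x^k\}$. Since $\|y^k\|\lesssim k^{-r/(r-1)}$, the sequence $\{z^k\}$ has the same order. $\square$

For $q=3/2$, the order is $\operatorname{mid}(3/2,\ mc+1/4,\ 2)$. It equals $3/2$ for $mc\le5/4$ and rises linearly to $2$ at $mc=7/4$. Together with Theorems 1 and 2, this establishes the set of orders announced in Section 1. Whatever constant penalty is chosen, the worst order is attained for small enough $m$.

The loss is caused by the primal proximal term. To see this, apply the dual method ($D=0$) to (17) from any $y^0<0$. Equation (2) then forces $\lambda_1^+=\lambda_2^+=m\sigma^+$. This common value is positive, since $w^+=0$ would require both $\sigma^+=0$ and $x^+>0$. Hence $d_k=0$ for $k\ge1$ and $p_k=0$ for $k\ge2$, while

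$$a^++\frac cm\,(a^+)^r=a .$$

So the dual method satisfies $\|x^k\|\asymp k^{-1/(2-q)}$ for every $m$ and $c$. By Theorem 1, the primal-dual method recovers this bound if one reports the averaged iterate $\bar z^k$.

The example also bears on termination. The code in [8] stops when $\|F(x^k)+y^k\|$ is small. For $q=3/2$ and bounded penalties, that quantity is $O(k^{-2})$, while the violation of the bounds can be of order $k^{-3/2}$ infinitely often. It is thus not a bound on infeasibility, even up to a constant factor.

That code also lets $c_k$ grow geometrically, which our analysis does not cover. Nor do we treat inexact subproblem solutions, Bregman functions other than powers, or the dual method beyond the example above.
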